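# Precision at the Top without Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision@k (prec@k) measures how many of $k$ selected items are relevant. Kar, Narasimhan and Jain (2015) introduced three surrogates for it, three matching margin conditions, and perceptrons that rank a stream one mini-batch at a time. Their margin bounds need the condition to hold on every batch. We ask what can be achieved when it holds only for the stream as a whole, and $k$ of the $n$ points must be selected irrevocably, one point at a time, in adversarial order.

We determine the minimax loss up to constant factors for all three surrogates. For margin $\gamma$ and large $k$, it is $\Theta(\gamma^{-2})$ under the strong margin, $\Theta(\gamma^{-2}\log k)$ under the $(k,\gamma)$-margin, and $\Theta(\gamma^{-2}\log k\log n)$ under the weak margin. Each step down the hierarchy thus costs exactly one logarithm.

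The middle rate is attained by a perceptron that computes one inner product per point, and its logarithm disappears if the number of positives is announced. Under the weak margin both logarithms survive such an announcement, and deterministic learners lose $\Omega(\min\{k,\sqrt n/\gamma\})$.

## 1 Introduction

Systems that screen for a rare class can often act on only a fixed number of cases. A fraud detector, for instance, may be allowed to hold $k$ transactions for review, and must decide on each transaction as it arrives. Its quality is the precision of those $k$ choices.

Kar et al. [12] observed that high precision does not require separable classes. Besides the classical *strong* margin, they defined the *weak $(k,\gamma)$-margin*, which asks only that some $k$ positives outscore all negatives, and an intermediate, averaged *$(k,\gamma)$-margin*. Each condition corresponds to the vanishing of one of their surrogates.

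Their perceptrons receive a batch, fill a fixed quota from it, and then update. This suits streams in which every batch resembles the whole, but the two weaker conditions do not pass from a dataset to its parts. If a quota of $k$ is split equally among $T$ batches and all positives arrive in one of them, the loss is at least $k(1-1/T)$ whichever model is used.

Our aim is to remove the batches altogether. The learner then has to decide how much of its quota to risk on a direction that looks good so far, without knowing whether the well-separated positives have begun to arrive.

### 1.1 Our Contributions

**A hierarchy of minimax losses**: for each surrogate, we find the optimal expected loss on streams for which some model of norm at most $B$ has surrogate value at most $L$. The bounds are tight simultaneously in $n$, $k$, $B$ and $L$.

**A batch-free perceptron**: we give a perceptron whose threshold and negative step size grow with the number of positives it has missed. With suitable schedules it is optimal for the max and avg surrogates, among both randomized and deterministic learners.

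**A barrier rule for the weak margin**: we give a rule for following $N$ experts under a quota that loses $O(\log N\log k)$ whenever one expert accepts $k$ positives and no negative. It yields the optimal bound for the ramp surrogate, in time $n^{O(B^2)}$.

**Lower bounds**: a single adversary shows that all the logarithms in the randomized bounds are necessary, and that randomization is essential under the weak margin.

**Paper Organization**: Section 2 sets up the problem and Section 3 states the main theorem. Section 4 presents the algorithms and Section 5 the lower bounds. Proofs are in the appendices.

### 1.2 Related Work

The online methods of [11, 12] control a surrogate regret or a sum of per-batch losses. We know of no earlier bound for a single quota spent over the whole stream under the two weaker margins. The strong-margin case is essentially the classical perceptron theorem [16], and is included for comparison.

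Adversarial learning under a global constraint is hard in general. One must relax the benchmark [15], or accept a logarithmic competitive ratio [10]. In our setting the margin conditions permit a logarithmic *additive* loss.

The closest models have restricted feedback. Gangrade et al. [8] compete with the best error-free selective classifier while seeing labels only upon abstention, and prove a tight trade-off of roughly $n^{\mu}$ mistakes against $n^{1-\mu}$ excess abstentions. Chase and Mehalel [5] prove square-root bounds for deterministic apple tasting. Our deterministic bounds for the ramp surrogate adapt their ideas.

We also use several known devices: perceptrons with uneven or changing thresholds [9, 13], systematic sampling [14], experts that guess update times [4], inverse-polynomial weights and barriers [1, 2], and the harmonic adversary from paging [7]. See [6] for potential-based prediction and [3] for an early study of committing to an expert online.

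## 2 Problem Formulation and Notation

A stream $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ is fixed in advance, with $\|\mathbf x_t\|\le1$ in a Euclidean space of unrestricted dimension and $y_t\in\{0,1\}$. It has $n_+\ge k$ positives and $n_-$ negatives. Write $m=n_+-k$.

At time $t$ the learner sees $\mathbf x_t$, irrevocably selects or discards it, and then sees $y_t$. It may select at most $k$ points, and its loss is

$$k-\#\{\text{selected positives}\}.$$

Filling unused slots with the last points of the stream never increases this loss. Once that is done, it equals the prec@k loss of [12], the number of negatives among the $k$ selected points.

**Surrogates.** Fix a model $\mathbf w$ with scores $s_t=\langle\mathbf w,\mathbf x_t\rangle$. Let $\mu_j^-$ be the mean of the $j$ highest negative scores. For $1\le j\le k$, list the $m+j$ lowest positive scores, and let

- $\mu_j^{\rm ramp}$ be the mean of the $j$ highest scores on the list,
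- $\mu_j^{\rm avg}$ be the mean of the whole list,
- $\mu_j^{\rm max}$ be the mean of the $j$ lowest scores on the list.

These three means are nondecreasing in $j$. Grouping candidate labelings by their number $j$ of false positives puts the surrogates of [12], evaluated on the whole stream, in the form

$$\ell^\bullet(\mathbf w)=\max\Big\{0,\ \max_{1\le j\le\min(k,n_-)}j\,\big(1+\mu_j^--\mu_j^\bullet\big)\Big\},\qquad \bullet\in\{\text{ramp, avg, max}\}.\tag{1}$$

Thus $\ell^{\rm ramp}\le\ell^{\rm avg}\le\ell^{\rm max}$.

For $B\ge1$ and an integer $L\ge0$, let $\mathcal S^\bullet(B,L)$ be the set of streams on which some $\mathbf w$ has $\|\mathbf w\|\le B$ and $\ell^\bullet(\mathbf w)\le L$. The set $\mathcal S^\bullet(1/\gamma,0)$ consists of the streams on which a model in the unit ball has $\mu_1^\bullet-\mu_1^-\ge\gamma$. For ramp, avg and max, this is the weak $(k,\gamma)$-margin, the $(k,\gamma)$-margin and the strong $\gamma$-margin condition respectively. The learner is told $n,k,B,L$, but not $n_+$ unless we say so.

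Our bounds use the function

$$\psi_r(x)=x\ln(1+r/x),\qquad \psi_r(0)=0.$$

It is increasing and concave in $x$. Hence it is subadditive, $\psi_r(cx)\le c\,\psi_r(x)$ for $c\ge1$, and

$$\min\{r,x\}\ln2\le\psi_r(x)\le r.\tag{2}$$

All implied constants are absolute.

## 3 A Hierarchy of Minimax Losses for prec@k

**Theorem 1.** *Let $B\ge13$ and $n\ge9k$. Put $D=B^2+L$ and $D'=\psi_n(B^2)+L$. The minimax expected loss is as follows.*

| Streams | Randomized learners | Deterministic learners |
|---|---|---|
| $\mathcal S^{\rm max}(B,L)$ | $\Theta(\min\{k,D\})$ | $\Theta(\min\{k,D\})$ |
| $\mathcal S^{\rm avg}(B,L)$ | $\Theta(\psi_k(D))$ | $\Theta(\min\{k,\psi_n(D)\})$ |
| $\mathcal S^{\rm ramp}(B,L)$ | $\Theta(\psi_k(D'))$ | $\Omega(\min\{k,\sqrt{nD}\})$ and $O(\min\{k,\sqrt{nD'}\})$ |

The theorem combines Theorems 4, 7 and 9 below. Five entries are tight. The sixth leaves a gap of $O(\sqrt{\log n})$, which we do not close.

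For $L=0$, $B=1/\gamma$ and $k\ge(\gamma^{-2}\ln n)^2$, the randomized column reads

$$\underbrace{\ \frac1{\gamma^2}\ }_{\text{strong margin}}\qquad\quad\underbrace{\ \frac{\ln k}{\gamma^2}\ }_{(k,\gamma)\text{-margin}}\qquad\quad\underbrace{\ \frac{\ln k\,\ln n}{\gamma^2}\ }_{\text{weak margin}}.$$

Even the weakest condition therefore allows nearly perfect precision without batches. On the other hand, once $n\ge k^2\gamma^2$, every deterministic learner loses a constant fraction of its quota on some stream with a weak margin.

## 4 Batch-free Algorithms for prec@k

Both algorithms rest on two observations. The first turns a small surrogate value into a threshold. Proofs for this section are in Appendices A and B.

**Claim 2.** *Suppose $\|\mathbf w\|\le B$, $\ell^\bullet(\mathbf w)\le L$ and $j:=2L+1\le k$. Then there is $\theta\in[-B-1,B]$ such that at most $2L$ negatives score above $\theta$, and*

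$$\mu_j^\bullet-\theta\ge\frac12+\frac Ej,\qquad\text{where }E=\sum_{t:\,y_t=0}(s_t-\theta)_+ .$$

To absorb the threshold we use the lifted points $\tilde{\mathbf x}=(\mathbf x,1)/\sqrt2$, which have norm at most 1. For $|\theta|\le B+1$, the vector $\mathbf v_\theta=\sqrt2(\mathbf w,-\theta)$ satisfies

$$\langle\mathbf v_\theta,\tilde{\mathbf x}_t\rangle=s_t-\theta,\qquad\|\mathbf v_\theta\|^2\le10B^2.\tag{3}$$

The second observation lets us work with fractional selections. A *rule* outputs a mass $q_t\in[0,1]$, determined by the past and $\mathbf x_t$, with no regard to the quota. Let $G_t$ and $F_t$ be the total mass it has placed on positives and on negatives up to time $t$.

**Claim 3.** *Every rule can be converted into a learner whose expected loss is at most $\lambda$ on every stream where*

*(i) $F_t\le\lambda$ whenever $G_t\le k$, and (ii) $G_n\ge k-\lambda$.*

*If all masses are 0 or 1, the learner is deterministic.*

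### 4.1 A Perceptron for the Max and Avg Surrogates

The classical perceptron fails under the $(k,\gamma)$-margin. If the stream opens with $2k$ copies of one point with alternating labels, it can spend its whole quota on negatives, although later positives may still give the stream a large margin.

The remedy is to treat the two errors differently. Up to $m$ positives may be discarded at no cost, whereas every selected negative is a loss. Algorithm 1 uses its count $M$ of missed positives as a running proxy for $m$, and grows more cautious as $M$ increases.

> **Algorithm 1: Perceptron@k-stream**
>
> **Input:** schedules $(\tau_i)_{i\ge0}$ and $(\sigma_i)_{i\ge0}$. Start with $\mathbf u=\mathbf 0$ and $M=0$.
>
> For $t=1,\dots,n$:
> 1. Compute $a=\langle\mathbf u,\tilde{\mathbf x}_t\rangle$.
> 2. Output $q_t=0$ if $a<\tau_M$, and $q_t=\min\{1,a/\sigma_M\}$ otherwise.
> 3. If $y_t=1$ and $q_t<1$ (a *miss*), set $\mathbf u\leftarrow\mathbf u+\tilde{\mathbf x}_t$ and $M\leftarrow M+1$.
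> 4. If $y_t=0$ and $q_t>0$, set $\mathbf u\leftarrow\mathbf u-\tau_M\tilde{\mathbf x}_t$.

**Theorem 4.** *Let $\Lambda=\lceil600(B^2+L)\rceil$. Converted by Claim 3, Algorithm 1 has the following guarantees. The first three learners are deterministic.*

| | Streams | $\tau_i$ | $\sigma_i$ | Expected loss at most |
|---|---|---|---|---|
| (a) | $\mathcal S^{\rm max}(B,L)$ | $1$ | $\tau_i$ | $7\Lambda$ |
| (b) | $\mathcal S^{\rm avg}(B,L)$, $n_+$ known | $1+m/\Lambda$ | $\tau_i$ | $7\Lambda$ |
| (c) | $\mathcal S^{\rm avg}(B,L)$ | $1+i/\Lambda$ | $\tau_i$ | $14\,\psi_n(\Lambda)$ |
| (d) | $\mathcal S^{\rm avg}(B,L)$ | $1+i/\Lambda$ | $(1+i/k)\tau_i$ | $28\,\psi_k(\Lambda)$ |

By row (b), a learner that knows $n_+$ recovers the classical $O(\gamma^{-2})$ bound under the $(k,\gamma)$-margin. This holds even though a constant fraction of the stream may be impossible to classify.

### 4.2 A Barrier Rule for the Ramp Surrogate

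Under the weak margin, the missed positives need not point in a useful direction even on average. We therefore enumerate the ways in which a perceptron could choose its updates, in the manner of [4]. An *expert* is a rule with values in $\{0,1\}$, read as "reject" and "accept". Let $\bar n$ be a known upper bound on $n_+$, such as $n$.

**Lemma 5.** *Let $R=\lfloor160B^2\rfloor$, and suppose $K:=R+2L<k$. There is a family of $N$ experts, with $\ln N\le4\psi_{\bar n}(R)$, such that on every stream in $\mathcal S^{\rm ramp}(B,L)$ some expert accepts at least $k-K$ positives and at most $K$ negatives.*

The learner must keep pace with every expert that is still plausible. Exponential weights suit this task poorly. The learner can get far ahead of the good expert, whose weight then becomes exponentially small, and the usual analysis gives only a square-root bound. We instead use weights that blow up as an expert pulls ahead, but decay only polynomially as it falls behind.

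> **Algorithm 2: Barrier@k**
>
> **Input:** $N$ experts and a tolerance $K$. Put $\beta=\lceil\log_2N\rceil+K+2$.
>
> For $t=1,\dots,n$:
> 1. Let $G^i$ and $F^i$ count the positives and negatives accepted so far by expert $i$. Call it *live* if $F^i\le K$.
> 2. Give each live expert the weight $2^{-F^i}z_i^{-\beta}$, where $z_i=4\beta+G_{t-1}-G^i$.
> 3. Let $p$ be the fraction of the total weight that accepts $\mathbf x_t$. Output $q_t=\min\{1,10p\}$.

**Lemma 6.** *Suppose expert $i$ accepts at most $K$ negatives in all, and $G_t^i$ positives up to time $t$. Then at every time $t$,*

$$G_t\ge G_t^i-2\beta\qquad\text{and}\qquad F_t\le20\beta\ln\Big(2+\frac{G_t}{2\beta}\Big).$$

**Theorem 7.** *Let $\bar D=\psi_{\bar n}(B^2)+L$. On $\mathcal S^{\rm ramp}(B,L)$ there is a randomized learner with expected loss $O(\psi_k(\bar D))$, and a deterministic learner with loss $O(\min\{k,\sqrt{\bar n\bar D}\})$.*

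These learners maintain $(2\bar n)^{O(B^2)}$ perceptrons. They run in polynomial time for a fixed margin, but their running time is not polynomial in $1/\gamma$.

## 5 Lower Bounds

Fix a learner, and let $q_t$ now be the probability that it selects the $t$-th point. This number is determined by the preceding labeled points and $\mathbf x_t$. A stream built by inspecting these probabilities is therefore fixed before the learner draws any random bits. Since $G_n+F_n\le k$, the expected loss is

$$k-G_n\ge F_n.\tag{4}$$

The adversary has integer parameters $1\le d<A$ and $h_1,\dots,h_T\ge1$, and plays up to $T$ phases. Each phase starts with $A$ new live *tokens*. Tokens are either *distinct*, each being shown as its own basis vector, or *shared*, all tokens of a phase being shown as one new basis vector.

1. A *sweep* shows every live token once. Suppose $\alpha$ tokens are live when one is shown. If $q_t\ge d/(4\alpha)$, the point is labeled negative and the token dies. Otherwise the point is labeled positive.
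2. As soon as only $d$ tokens are live, the phase is *paid* and the next one begins. If phase $i$ completes $h_i$ sweeps without being paid, it *stalls* and no further phase is played.
3. Let $i$ be the last phase played, and put $g=dh_i$. Choose $d$ of its live tokens, and call the positives shown for them *good*. Append positive copies of a chosen token until there are at least $k+\lfloor g/4\rfloor$ good positives.
4. Pad the stream to length $n$ with negative zero vectors.

A learner that keeps pace with the tokens pays a harmonic sum in each phase, which produces the factor $\log n$. Doubling the phase lengths stops it from relying on earlier gains, and the number of doublings produces the factor $\log k$. Proofs for this section are in Appendix C.

**Lemma 8.** *The adversary has the following properties.*

*(a) Before padding, the stream has at most $k+2A(h_1+\dots+h_T)$ points.*

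*(b) If all phases are paid, the expected loss is at least $\frac{Td}4\sum_{\alpha=d+1}^A\frac1\alpha$. For a deterministic learner it is at least $T(A-d)$.*

*(c) If phase $i$ stalls, the expected loss is at least $\min\{k,\frac34g\}-\frac d4(h_1+\dots+h_i)$. For a deterministic learner it is at least $\min\{k,\frac34g\}$.*

*(d) Let $B\ge13$. Suppose that the tokens are distinct and $d\le B^2/169$, or that they are shared, $A=2d$ and $d\le L/13$. Then the stream lies in $\mathcal S^{\rm ramp}(B,L)$. If in addition $A=2d$ and $h_l=2^{l-1}h_1$ for all $l$, it lies in $\mathcal S^{\rm avg}(B,L)$.*

**Theorem 9.** *All the lower bounds in Theorem 1 hold.*

We finish with the role of side information. Announcing $n_+$ removes the logarithm for the avg surrogate. For the ramp surrogate it only replaces $n$ by $n_+$.

**Theorem 10.** *Let $B\ge13$ and $9k\le n_+\le n/4$, and suppose the learner is told $n_+$. Then the minimax expected loss on $\mathcal S^{\rm ramp}(B,L)$ is $\Theta\big(\psi_k(\psi_{n_+}(B^2)+L)\big)$.*

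Unlike the mini-batch perceptrons, our learners for the two weaker conditions must be told the margin. This cannot be avoided: a learner that is prepared for a small margin pays for it on some stream with a large one.

**Claim 11.** *Let $B\ge13$ and $n\ge9k$. A learner with expected loss below $k/4$ throughout $\mathcal S^{\rm avg}(B,0)$ has expected loss $\Omega(\min\{k,B^2\})$ on some stream in $\mathcal S^{\rm avg}(2,0)$.*

## A Proofs for the Perceptron

### A.1 Proof of Claim 2

If $n_-\ge j$, let $\theta$ be the $j$-th highest negative score. At most $j-1=2L$ negatives score above it, and $\mu_j^-=\theta+E/j$. By (1), $\mu_j^\bullet-\mu_j^-\ge1-L/j\ge1/2$.

If $n_-=i<j$, let $\theta=-B-1$. By (1) and the monotonicity of $\mu^\bullet$,

$$E\le L-i+i(\mu_j^\bullet-\theta),$$

which is also true for $i=0$. Since $\mu_j^\bullet-\theta\ge1$, we get

$$j(\mu_j^\bullet-\theta)-E\ge(j-i)+i-L\ge j/2.\qquad\blacksquare$$

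### A.2 Proof of Claim 3

Let $Q_t=\min\{k,G_t+F_t\}$ and draw one uniform $\xi\in[0,1)$. Select point $t$ if $\lfloor Q_t+\xi\rfloor>\lfloor Q_{t-1}+\xi\rfloor$. This happens with probability $Q_t-Q_{t-1}$, and $\lfloor Q_n+\xi\rfloor\le k$ points are selected in all. For masses in $\{0,1\}$ the choices do not depend on $\xi$.

If $G_n+F_n\le k$, the expected loss is $k-G_n\le\lambda$.

Otherwise let $t$ be the first time with $G_t+F_t>k$. Exactly $k$ points are selected, all by time $t$, so the expected loss is at most $F_t$. If $y_t=1$, then $F_t=F_{t-1}$ and $G_{t-1}\le k$. If $y_t=0$, then $G_t=G_{t-1}\le k$. In both cases (i) gives $F_t\le\lambda$. ∎

### A.3 Proof of Theorem 4

If $k<2\Lambda$, every stated bound is at least $k$ by (2). So assume $k\ge2\Lambda$, and note that $j=2L+1\le\Lambda/2$. All four schedules are nondecreasing and satisfy

$$1\le\tau_i\le\sigma_i\le(1+i/k)\tau_i.$$

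We use two lemmas. Let $f_i$ be the mass placed so far on negatives while the counter was equal to $i$.

**Lemma 12.** *After any step $t$ with $G_t\le k$,*

$$\|\mathbf u\|^2+\sum_{i=0}^M\tau_i\sigma_if_i\le7M\tau_M.$$

*Proof.* A negative update with counter $i$ and mass $q$ has $a\ge\tau_i$ and $a\ge q\sigma_i$. It changes $\|\mathbf u\|^2$ by at most

$$-2\tau_ia+\tau_i^2\le-\tau_ia\le-\tau_i\sigma_iq,$$

so it does not increase the left side.

At a miss, either $a<\tau_i$ or $a=q\sigma_i$. The left side then grows by at most $2a+1\le3\tau_i+2q\sigma_i$. The masses of the $M$ misses sum to at most $\min\{M,k\}$. The total growth is therefore at most

$$3M\tau_M+2(1+M/k)\tau_M\min\{M,k\}\le7M\tau_M.\qquad\blacksquare$$

Put $M^*=\Lambda$ in case (a), and $M^*=m+\Lambda$ in the other cases. In all four cases,

$$\tau_{M^*}\le2M^*/\Lambda\le M^*/j.$$

**Lemma 13.** *After any step $t$ with $G_t\le k$, we have $M<M^*$.*

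*Proof.* Suppose not, and consider the step at which the counter reaches $M^*$. Let $\mathbf w$ witness that the stream lies in $\mathcal S^\bullet(B,L)$, and take $\theta$ and $E$ from Claim 2.

Any $M^*$ positives have mean score at least $\mu_j^\bullet$. This holds because $M^*\ge j$ in case (a), and $M^*\ge m+j$ otherwise. Every negative step so far had size at most $\tau_{M^*}$. Hence

$$\langle\mathbf u,\mathbf v_\theta\rangle\ge M^*\Big(\frac12+\frac Ej\Big)-\tau_{M^*}E\ge\frac{M^*}2.$$

But Lemma 12 and (3) give

$$\|\mathbf u\|^2\|\mathbf v_\theta\|^2\le\frac{14(M^*)^2}{\Lambda}\cdot10B^2<\frac{(M^*)^2}4,$$

which contradicts the Cauchy–Schwarz inequality. ∎

We now check the conditions of Claim 3. Every positive that is not a miss receives mass 1. So either $G_n>k$, or Lemma 13 gives $G_n\ge n_+-M^*\ge k-\Lambda$. Every stated bound is at least $\Lambda$, so (ii) holds.

For (i), fix $t$ with $G_t\le k$. In cases (a) and (b) we have $\tau_i=\sigma_i=M^*/\Lambda$ for all $i$. The two lemmas then give $F_t\le7M/\tau_0\le7\Lambda$.

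In cases (c) and (d), put

$$c_i=\tau_i\sigma_i,\qquad S_i=\sum_{l\le i}c_lf_l,\qquad U_i=7i\tau_i.$$

For each $i\le M$, apply Lemma 12 at the last time up to $t$ at which the counter was $i$. This gives $S_i\le U_i$. Also $U_0=0$, and $U_i-U_{i-1}=7(1+(2i-1)/\Lambda)\le14\tau_i$. Since $c_i$ is nondecreasing, summation by parts yields

$$F_t=\frac{S_M}{c_M}+\sum_{i<M}S_i\Big(\frac1{c_i}-\frac1{c_{i+1}}\Big)\le\sum_{i=1}^M\frac{U_i-U_{i-1}}{c_i}\le14\sum_{i=1}^M\frac1{\sigma_i}.$$

In case (c) this is at most $14\Lambda\ln(1+n/\Lambda)$. In case (d) it is at most

$$14\int_0^\infty\frac{dx}{(1+x/\Lambda)(1+x/k)}=\frac{14\Lambda k}{k-\Lambda}\ln\frac k\Lambda\le28\,\psi_k(\Lambda).\qquad\blacksquare$$

## B Proofs for the Barrier Rule

### B.1 Proof of Lemma 5

There is one expert for each set $I\subseteq\{1,\dots,2\bar n\}$ with $|I|\le R$. It keeps a vector $\mathbf u$, initially zero, and accepts when $\langle\mathbf u,\tilde{\mathbf x}_t\rangle>0$. An *error* is a rejected positive or an accepted negative. At its $l$-th error the expert adds $(2y_t-1)\tilde{\mathbf x}_t$ to $\mathbf u$ if $l\in I$, and otherwise does nothing. Since $R\le\bar n$,

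$$\ln N\le R\ln(2e\bar n/R)\le4\psi_{\bar n}(R).$$

Given a stream and its witness $\mathbf w$, take $\theta$ from Claim 2. Call a positive *clear* if it scores at least $\theta+\frac12$, and a negative *clear* if it scores at most $\theta$. All but at most $2L$ negatives are clear. The $(k-2L)$-th highest positive score is at least $\mu_{2L+1}^{\rm ramp}$, so at least $k-2L$ positives are clear.

Consider the perceptron that updates exactly at its errors on clear points. After $l$ updates it has $\langle\mathbf u,\mathbf v_{\theta+1/4}\rangle\ge l/4$ and $\|\mathbf u\|^2\le l$. By (3), it makes at most $R$ updates. It therefore accepts at least $k-2L-R$ positives and at most $2L+R$ negatives. Its total number of errors is at most $n_++K\le2\bar n$, so it coincides with one of the experts. ∎

### B.2 Proof of Lemma 6

Let $\Phi$ be the total weight of the live experts, so that $\Phi_0=N(4\beta)^{-\beta}$. Note that $2^\beta\ge4N2^K$. We show by induction that $\Phi$ never increases and that $z_l\ge2\beta$ for every live expert $l$.

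The second statement follows from the first at each step. A step lowers $z_l$ by at most 1, so it stays positive. Then $2^{-K}z_l^{-\beta}\le\Phi\le\Phi_0$ forces $z_l\ge2\beta$. It remains to examine the change in $\Phi$.

**Case 1** ($y_t=0$). No $z_l$ changes, and each accepting expert loses at least half its weight. So $\Phi$ is multiplied by at most $1-p/2\le e^{-q_t/20}$.

**Case 2** ($y_t=1$ and $q_t=1$). No $z_l$ decreases, so $\Phi$ does not increase.

**Case 3** ($y_t=1$ and $q:=q_t=10p<1$). Let $z\ge2\beta$ be the least $z_l$ among the live experts. The weight of an accepting expert is multiplied by at most

$$(1-1/z)^{-\beta}\le(1-\beta/z)^{-1}\le1+2\beta/z.$$

No rejecting expert gains weight. Since $\Phi\ge2^{-K}z^{-\beta}$, the experts with $z_l>2z$ have total weight at most $N(2z)^{-\beta}\le\Phi/4$. As $p<1/10$, the rejecting experts with $z_l\le2z$ have total weight at least $\Phi/2$. Each of these weights is multiplied by at most

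$$\Big(1+\frac q{2z}\Big)^{-\beta}\le\Big(1+\frac{\beta q}{2z}\Big)^{-1}\le1-\frac{2\beta q}{5z},$$

where we used $\beta q/(2z)\le1/4$. The change in $\Phi$ is thus at most

$$\Phi\Big(\frac{2\beta p}z-\frac{\beta q}{5z}\Big)=0.$$

This completes the induction. Expert $i$ is always live, and $z_i\ge2\beta$ is the first claimed inequality. Its weight and the three cases also give

$$2^{-K}(4\beta+G_t)^{-\beta}\le\Phi\le N(4\beta)^{-\beta}e^{-F_t/20}.$$

Taking logarithms and using $N2^K\le2^\beta$ gives the second. ∎

### B.3 Proof of Theorem 7

If $K\ge k$, then $\bar D=\Omega(k)$ by (2), and the trivial bound $k$ suffices. Otherwise use the experts of Lemma 5, for which $\beta=O(\bar D)$. If $\beta>k$, the trivial bound again suffices. So assume $\beta\le k$.

**Randomized learner.** Lemma 6 gives $G_n\ge k-K-2\beta\ge k-3\beta$. Whenever $G_t\le k$, it also gives

$$F_t\le20\beta\ln\big(2+k/(2\beta)\big)\le40\,\psi_k(\beta).$$

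Claim 3 now yields expected loss $O(\psi_k(\bar D))$.

**Deterministic learner.** We use a variant of the forecaster of [5]. Let $\eta=\sqrt{\beta/\bar n}\le1$, and start all weights at 1. Output 1 if at least an $\eta$ fraction of the weight accepts, and 0 otherwise. Only the weights of accepting experts change:

- After output 0 on a positive, multiply them by $1+\eta$. The total weight is multiplied by at most $e^{\eta^2}$.
- After output 1 on a negative, halve them. The total weight is multiplied by at most $e^{-\eta/2}$.

Let $X$ count the positives that the good expert accepts and the rule rejects. Then

$$2^{-K}(1+\eta)^X\le Ne^{\eta^2\bar n-\eta F_n/2}.$$

As $\ln(1+\eta)\ge\eta/2$, we get $X+F_n\le2\beta/\eta+2\eta\bar n=4\sqrt{\bar n\beta}$. Since $G_n\ge k-K-X$, Claim 3 gives loss at most $5\sqrt{\bar n\beta}$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 8

(a) Phase $l$ has at most $Ah_l$ points, and step 3 adds at most $k+g/4\le k+Ah_i$.

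(b) In a paid phase, one token dies at each of $\alpha=A,A-1,\dots,d+1$. Each death adds at least $d/(4\alpha)$ to $F_n$, and adds 1 if the learner is deterministic. Now apply (4).

(c) Consider a sweep, complete or interrupted, that ends with $\alpha'$ live tokens. Every token labeled positive in it is one of these, and was selected with probability less than $d/(4\alpha')$. So the sweep adds at most $d/4$ to $G_n$, and adds nothing if the learner is deterministic.

A stalled phase has shown exactly $g$ good positives. Step 3 therefore appends $(k+\lfloor g/4\rfloor-g)_+\le k-\min\{k,\frac34g\}$ further positives. Subtracting both contributions from $k$ gives the claim.

(d) Let $\mathbf w$ be 13 times the sum of the different basis vectors used by the chosen tokens. Its norm is $13\sqrt d$ for distinct tokens and $13$ for shared tokens, hence at most $B$. Every score is 0 or 13, and good positives score 13. With distinct tokens no negative scores 13. With shared tokens at most $A-d=d$ negatives do.

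It suffices to show that $\mu_1^\bullet\ge1$. Every term of (1) is then at most $j\mu_j^-$, which is 0 for distinct tokens and at most $13d\le L$ for shared ones.

There are at least $k$ good positives, so $\mu_1^{\rm ramp}=13$. For the avg surrogate, let $J$ be the number of positives that are not good, and let $\Delta=\lfloor g/4\rfloor$. The additional hypotheses give

$$J\le dh_i+2d(h_1+\dots+h_{i-1})\le3g\le12(\Delta+1).$$

Also $m\ge J+\Delta$. Hence

$$\mu_1^{\rm avg}\ge13\,\frac{m+1-J}{m+1}\ge13\,\frac{\Delta+1}{J+\Delta+1}\ge1.\qquad\blacksquare$$

### C.2 Proof of Theorem 9

Put $\nu=n/9\ge k$, and

$$d_0=\min\{k,\lfloor B^2/169\rfloor\},\qquad d_1=\min\big\{k,\max\{\lfloor B^2/169\rfloor,\lfloor L/13\rfloor\}\big\}.$$

These are positive integers of order $\min\{k,B^2\}$ and $\min\{k,D\}$ respectively. We use distinct tokens when $d\le B^2/169$, and shared tokens otherwise.

**Max surrogate.** Show $d_1$ tokens once each, labeling a point negative exactly when $q_t\ge1/2$. Append positive copies of a new basis vector until $n_+=k$, and pad with negative zero vectors.

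Let $\mathbf w$ be the sum of the different basis vectors that occur as positives. It has norm at most $B$. Its max surrogate is 0 for distinct tokens, and at most $d_1\le L$ for shared ones.

The expected loss equals $\sum_{t:y_t=1}(1-q_t)$, and is also at least $F_n$. At least half the tokens received the same label, so the loss is at least $d_1/4$.

**A bound for randomized learners.** Suppose positive integers $d,r,T$ satisfy

$$dr\,4^{T-1}\le k\qquad\text{and}\qquad d\,4^{r-1}4^{T-1}\le\nu.\tag{5}$$

Run the adversary with $A=2^rd$ and $h_l=2^{l-1}Tr$. Since $x\le2^{x-1}$ for positive integers $x$, Lemma 8(a) bounds the length before padding by $k+8d\,4^{r-1}4^{T-1}\le n$. Likewise $g\le dr\,4^{T-1}\le k$.

If a phase stalls, the loss is at least $\frac34g-\frac12g\ge dTr/4$. If all phases are paid, it is at least $dTr/8$, because $\sum_{\alpha=d+1}^{2^rd}1/\alpha\ge r/2$. Thus (5) forces expected loss at least $dTr/8$.

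**Avg surrogate, randomized.** Take $d=d_1$, $r=1$ and $T=1+\lfloor\log_4(k/d)\rfloor$. Then (5) holds, and the stream lies in $\mathcal S^{\rm avg}(B,L)$ by Lemma 8(d). The loss is $\Omega(\psi_k(d_1))=\Omega(\psi_k(D))$.

**Ramp surrogate, randomized.** Take $d=d_0$ and

$$r_0=1+\lfloor\log_{16}(\nu/d)\rfloor,\qquad r=\min\{r_0,\lfloor k/d\rfloor\},\qquad T=1+\Big\lfloor\log_{16}\frac k{dr}\Big\rfloor.$$

Since $r,T\le r_0$, condition (5) holds. The stream lies in $\mathcal S^{\rm ramp}(B,L)$, and the loss is $\Omega(\psi_k(dr))$. Moreover

$$dr\ge\min\{dr_0,k/2\}=\Omega\big(\min\{k,\psi_n(B^2)\}\big).$$

The loss is therefore $\Omega(\psi_k(\psi_n(B^2)))$. The streams used for the avg surrogate also lie in $\mathcal S^{\rm ramp}(B,L)$, and force loss $\Omega(\psi_k(L))$. By subadditivity, the larger of the two bounds is $\Omega(\psi_k(D'))$.

**Deterministic learners.** Take $d=d_1$ and $A=2d$. If $h_l\ge T$ for all $l$, parts (b) and (c) of Lemma 8 give loss at least $\min\{k,\frac34dT\}$.

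- For the avg surrogate, take $T=1+\lfloor\log_4(\nu/d)\rfloor$ and $h_l=2^{l-1}T$. The length before padding is at most $k+8d\,4^{T-1}\le n$, and the loss is $\Omega(\min\{k,\psi_n(D)\})$.
- For the ramp surrogate, take $h_l=T=\lfloor\sqrt{\nu/d}\rfloor$. The length before padding is at most $k+4dT^2\le n$, and the loss is $\Omega(\min\{k,\sqrt{nD}\})$.

In both cases Lemma 8(d) places the stream in the required class. ∎

### C.3 Proof of Theorem 10

The upper bound is Theorem 7 with $\bar n=n_+$.

For the lower bound, build the first $n_+$ points as in the proof of the randomized ramp bound, with $n_+$ in place of $n$. That argument used only the quota constraint, so it gives

$$\lambda:=k-G_{n_+}=\Omega\big(\psi_k(\psi_{n_+}(B^2)+L)\big).$$

Some number $p\le n_+$ of the announced positives remains to be shown. If $p>0$, show zero vectors, labeling one positive exactly when $q_t\le\lambda/(2p)$, until $p$ positives have appeared. The learner has at most $\lambda$ mass left, so at most $2p$ negatives appear meanwhile. The stream now has at most $4n_+\le n$ points, and we pad it with negative zero vectors.

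The added positives contribute at most $\lambda/2$ to $G_n$, so the loss is at least $\lambda/2$. All added points score 0, so the ramp argument in Lemma 8(d) is unaffected. ∎

### C.4 Proof of Claim 11

Run one phase with distinct tokens, $d=d_0$, $A=2d$ and $h_1=\lfloor k/d\rfloor$, so that $k/2\le g\le k$. By Lemma 8, a stall would give loss at least $g/2\ge k/4$ on a stream in $\mathcal S^{\rm avg}(B,0)$. The phase is therefore paid, and the learner places mass at least $d/8$ on negatives.

Now replace step 3 by $3k$ positive copies of a new basis vector $\mathbf e$, and pad as before. The phase contained $J\le2k$ positives, so $m=J+2k$. Under the model $2\mathbf e$ all negatives score 0, and

$$\mu_1^{\rm avg}=\frac{2(2k+1)}{J+2k+1}\ge1.$$

The stream lies in $\mathcal S^{\rm avg}(2,0)$, and by (4) the expected loss on it is at least $d_0/8$. ∎
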